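# A Greedy Proof of Integrality for the Ramping Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof that the interval formulation of Knueven, Ostrowski, and Wang is a compact perfect formulation for a single generator in the unit commitment problem. As in their theorem, the dispatch on each operating interval may range over any nonempty polytope with a polynomial-size description. Starting from a vertex, one greedy pass through the time horizon finds a schedule at which every constraint tight at the vertex is still tight. The vertex must therefore be that schedule. The proof uses no total unimodularity, perfect graph theory, duality, or theorem on combining polyhedra.

## 1 Introduction

The unit commitment problem (UC) asks when each generator in a power system should run, and how much it should produce, so that demand is met at least cost. System operators solve it by mixed-integer programming, and the effort this takes depends on how tightly the individual generators are modeled.

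Knueven et al. (2018, Theorem 1) showed that a generator with ramping limits and minimum up/down times has a perfect formulation of polynomial size, with one indicator variable for each operating interval. Frangioni and Gentile (2015) independently found a closely related formulation. Both proofs take a known integrality theorem for the indicators alone, and then show that integrality survives the addition of the dispatch variables. This note replaces the two stages by one direct argument. Its only input from polyhedral theory is that a vertex is determined by its tight constraints.

In Section 2 we review earlier work, describe the formulation, and state the theorem. Section 3 gives the proof and compares it with its predecessors, and Section 4 concludes. Appendix A, which is not needed for the main result, gives a short proof of the more general theorem on indicator polyhedra used by Knueven et al., with a small correction to its statement about rays.

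## 2 The Single-Generator Problem

Without ramping, the minimum up/down time constraints have a convex hull description of linear size in the commitment, start-up, and shut-down variables (Rajan and Takriti 2005). With ramping, descriptions in the original variables are known for short horizons (Damcı-Kurt et al. 2016, Pan and Guan 2016). Tian et al. (2026) and Elgersma et al. (2026) give recent results of this kind.

For arbitrary horizons one uses extended formulations indexed by intervals. We know of three ways in which their integrality has been proved. Knueven et al. (2018) extend the theorem of Balas (1998) on unions of polyhedra and apply the extension to the stable set polytope of an interval graph. Frangioni and Gentile (2015) start from a shortest path polytope and attach the dispatch polytopes one by one, an approach that Bacci et al. (2024) carry over to convex costs. Pan et al. (2016) and Yu et al. (2019) write a dynamic program as a linear program and use strong duality to certify an integer optimum for every linear objective.

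### 2.1 Dispatch Polytopes and Schedules

Let $[T]=\{1,\dots,T\}$ be the time horizon, and let the integer $DT\ge 1$ be the minimum down time. Let $\mathcal T$ be the set of permitted operating intervals. It may be any set of integer intervals $[a,b]$ with $0\le a\le b\le T+1$ and $a\le T$. The endpoints $0$ and $T+1$ stand for operation before and after the horizon. Minimum up times are imposed through the choice of $\mathcal T$.

Write $x=(p,\bar p)\in\mathbb R^{2T}$ for the power produced and the power available in each period. Every $i\in\mathcal T$ has a nonempty, bounded *dispatch polytope*

$$D^i=\{x\in\mathbb R^{2T}_+ \mid A^i x\le h^i\},$$

where $A^i$ has at most $m$ rows. Output limits, ramping limits, and start-up/shut-down limits give $m=O(T)$. We make no use of the form of these rows.

A *schedule* consists of a set $S\subseteq\mathcal T$ and a dispatch $x^i\in D^i$ for each $i\in S$. The set $S$ must respect the minimum down time:

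$$c>b+DT\quad\text{for all distinct }[a,b],[c,d]\in S\text{ with }a\le c. \tag{1}$$

We record a schedule as a vector $y=(x,(x^i,\gamma_i)_{i\in\mathcal T})$, where $\gamma_i=1$ for $i\in S$, $(x^i,\gamma_i)=0$ for $i\notin S$, and $x=\sum_i x^i$. Let $X$ be the set of these vectors.

### 2.2 The Packing Formulation

The *window* of $i=[a,b]$ is $W_i=[a,b+DT]\cap[T]$, a nonempty set of consecutive periods. The formulation of Knueven et al. (2018) is the set $D$ of all $y=(x,(x^i,\gamma_i)_{i\in\mathcal T})$ satisfying

$$A^ix^i\le\gamma_i h^i,\quad x^i\ge 0,\quad \gamma_i\ge0\qquad\forall i\in\mathcal T, \tag{2a}$$

$$\sum_{i\in\mathcal T}x^i=x, \tag{2b}$$

$$\sum_{i:\ t\in W_i}\gamma_i\le 1\qquad\forall t\in[T]. \tag{2c}$$

We call $(x^i,\gamma_i)$ the $i$th *block* of $y$.

**Theorem 1** (Knueven et al. 2018). *Under the assumptions of Section 2.1:*

*(a) Every vertex of $D$ has $\gamma\in\{0,1\}^{\mathcal T}$.*

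*(b) The points of $D$ with integer $\gamma$ are exactly the schedules, $D$ is bounded, and $D=\operatorname{conv}(X)$.*

*(c) System (2) has $O(T^3)$ variables and $O(T^2(m+T))$ constraints. It is thus compact whenever $m$ is polynomial in $T$.*

## 3 A Greedy Proof of Theorem 1

### 3.1 From a Vertex to a Schedule

Recall that a vertex $y$ of a polyhedron is the only point that satisfies with equality all the constraints tight at $y$. Indeed, if $\hat y$ were another such point, then $y\pm\varepsilon(\hat y-y)$ would both be feasible for small $\varepsilon>0$.

*Proof of (a).* Let $y$ be a vertex of $D$. Call $W_i$ *active* if $\gamma_i>0$. Let $\ell(t)$ be the left-hand side of (2c), and put $\ell(0)=0$.

Scan $t=1,\dots,T$. Whenever $t$ lies in no window chosen so far and some active window begins at $t$, choose one such window. The chosen windows $W_i$, $i\in S$, are disjoint, since each begins after the earlier ones have ended.

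We claim that $\ell(t)<1$ for every $t$ not covered by a chosen window. This holds for $t=0$. If $t\ge1$ is uncovered, then no active window begins at $t$, so every active window containing $t$ also contains $t-1$. There are two cases.

- If $t-1$ is uncovered, then $\ell(t)\le\ell(t-1)<1$ by induction.
- If $t-1\in W_j$ with $j\in S$, then $t\notin W_j$, so $\ell(t)\le\ell(t-1)-\gamma_j<1$.

Now form $\hat y$ from $y$ by multiplying block $i$ by $1/\gamma_i$ for $i\in S$ and by $0$ for $i\notin S$, and recomputing $x$ from (2b). Then $\hat\gamma$ is the incidence vector of $S$.

Every constraint tight at $y$ is tight at $\hat y$. For (2a), this is because each constraint is homogeneous and involves only one block. Equation (2b) holds by construction. If (2c) is tight at $t$, then by the claim and disjointness exactly one chosen window contains $t$. Since $y$ is a vertex, $y=\hat y$, and $\gamma$ is binary. □

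### 3.2 Validity and Size

It remains to check that (2) models the generator and to count its rows and columns.

*Proof of (b) and (c).* Windows are nonempty, so $0\le\gamma_i\le1$ on $D$. For $\gamma_i\ge 0$, the constraints (2a) say exactly that $x^i\in\gamma_iD^i$. For $\gamma_i>0$ this follows by division. For $\gamma_i=0$, a nonzero solution would be a recession direction of the nonempty bounded set $D^i$, which is impossible. In particular, $D$ is bounded.

Take distinct intervals $[a,b],[c,d]\in\mathcal T$ with $a\le c$. If $c>b+DT$, their windows are disjoint. Otherwise both windows contain $\max\{c,1\}$. So for binary $\gamma$, (2c) says exactly that the support of $\gamma$ satisfies (1). The points of $D$ with integer $\gamma$ are therefore those of $X$. A polytope is the convex hull of its vertices, so (a) gives $D=\operatorname{conv}(X)$.

Finally, there are at most $(T+2)^2$ blocks, each with $2T+1$ variables and at most $m+2T+1$ constraints. The rest of (2) adds $2T$ variables and $3T$ constraints. □

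*Remark 1.* The commitment, start-up, and shut-down variables of the usual 3-binary model are sums of the $\gamma_i$. Linear maps commute with convex hulls, so $D$ also projects onto the convex hull of the schedules in that space.

*Remark 2.* The proof of (a) also covers the two ways of modeling time-dependent start-up costs discussed by Knueven et al. (2018). The first adds indicators for off intervals, each with its own window, and makes (2c) an equation. The proof applies unchanged if each new indicator is treated as a block with no dispatch variables.

The second, due to Frangioni and Gentile (2015), places the blocks on the arcs of an acyclic network and replaces (2c) by the equations of a unit flow from a source to a sink. Here we obtain $S$ by following arcs of positive flow from the source. By flow conservation and acyclicity this path reaches the sink, so its incidence vector satisfies all the flow equations. Rescaling the blocks again gives $y=\hat y$.

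### 3.3 Reflections

The ingredients of the proof are old. The scan builds the first track of the left-edge algorithm of Hashimoto and Stevens (1971), and our claim is a weighted form of the fact that this track covers every point of maximum density. Looking for a stable set that meets all heaviest cliques is a standard idea in the theory of perfect graphs (Lovász 1972). Dividing a block by its indicator comes from disjunctive programming (Balas 1998) and is also used by Knueven et al. (2018). Our contribution is to combine these ideas at a vertex of the full formulation, where one schedule is enough. We are not aware of an earlier proof of Theorem 1 along these lines.

Table 1 shows what is saved. It includes a fourth route, which is a routine exercise with textbook tools: fix a linear objective, optimize out each $x^i$, and solve the remaining linear program in $\gamma$. That route is brief only because it quotes the integrality of the remaining program.

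Table 1: Proofs of Integrality.

| Proof | Results it imports | Work that remains |
|---|---|---|
| Knueven et al. | Integrality of interval packing; Minkowski–Weyl | Decompose $\gamma$, lift every term, and recombine |
| Frangioni and Gentile; Bacci et al. | Integrality of network flows | Prove a composition lemma and apply it block by block |
| Pan et al.; Yu et al. | Strong duality | Build a dynamic program, dualize, and match optimal values |
| Optimizing out the blocks | Total unimodularity of interval matrices; the Hoffman–Kruskal theorem | Reduce each linear objective to one in $\gamma$ |
| Section 3.1 | None | One scan and one rescaling |

Knueven et al. justify the integrality of interval packing by calling the interval graph a line graph. An interval graph need not be a line graph, as $K_{1,3}$ shows. The fact they need is nevertheless true, because interval matrices are totally unimodular (see Schrijver 1986). The proof above does not rely on it.

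## 4 Conclusion

We have proved the perfect formulation theorem of Knueven et al. for arbitrary horizons, families of operating intervals, and nonempty bounded dispatch polytopes. Two observations suffice: a greedy packing covers every tight period, and rescaling a block preserves its tight constraints.

## A General Indicator Polyhedra

Knueven et al. (2018) derive Theorem 1 from their Theorem 7, in which the indicators range over an arbitrary nonnegative polyhedron. They credit an earlier integer version to Faenza et al. (2010). Rescaling blocks gives a short proof of this result too, and treats vertices and rays together.

Let $P^i=\{x\in\mathbb R^n\mid A^ix\le h^i\}$, $i\in[k]$, and $\Gamma\subseteq\mathbb R^k_+$ be nonempty polyhedra, possibly unbounded. Define

$$Y=\Big\{(x,(x^i,\gamma_i)_{i\in[k]})\ \Big|\ A^ix^i\le\gamma_ih^i\ \ \forall i\in[k],\quad x=\sum_i x^i,\quad \gamma\in\Gamma\Big\}, \tag{3}$$

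and let $\pi$ be the projection onto the $\gamma$ coordinates. Recall that a nonempty convex subset $F$ of a polyhedron is a face exactly when any two points of the polyhedron whose midpoint is in $F$ both lie in $F$.

**Theorem 2.** *For nonempty polyhedra $P^i$ and $\Gamma\subseteq\mathbb R^k_+$, we have $\pi(Y)=\Gamma$, and $\pi$ maps every nonempty face of $Y$ onto a face of $\Gamma$.*

*Proof.* Fix $q^i\in P^i$. Any $\gamma\in\Gamma$ lifts to $Y$ by setting $x^i=\gamma_iq^i$, so $\pi(Y)=\Gamma$.

Let $F$ be a face of $Y$, let $y\in F$, and put $\gamma=\pi(y)$. Suppose $\gamma\pm d\in\Gamma$. Nonnegativity gives $|d_i|\le\gamma_i$, so we may write $d_i=\lambda_i\gamma_i$ with $|\lambda_i|\le1$. Multiply block $i$ of $y$ by $1\pm\lambda_i\ge0$ and recompute $x$. This gives points $y^\pm\in Y$ with midpoint $y$. Hence $y^\pm\in F$, and $\gamma\pm d=\pi(y^\pm)$ both lie in the convex set $\pi(F)$. □

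**Corollary 3.** *Under the same assumptions, $\pi$ maps each vertex of $Y$ to a vertex of $\Gamma$, and each extreme ray of $Y$ to zero or to an extreme ray of $\Gamma$. Moreover, $Y=\operatorname{conv}(V)+\operatorname{cone}(R)$ for finite sets $V$ and $R$ such that every element of $\pi(V)$ is a vertex of $\Gamma$, and every element of $\pi(R)$ is zero or an extreme ray of $\Gamma$.*

*Proof.* Vertices are the faces consisting of one point, so the first assertion follows from Theorem 2. Extreme rays generate the faces of the recession cone that are half-lines. The recession cone of $Y$ is given by (3) with $\Gamma$ replaced by its own recession cone, which also lies in $\mathbb R^k_+$. Applying Theorem 2 to that system gives the assertion about rays.

For the last assertion, let $L$ be the lineality space of $Y$. Since $\Gamma$ contains no line, $\pi(L)=\{0\}$. Write $Y=Y_0+L$ with $Y_0=Y\cap L^\perp$. The pointed polyhedron $Y_0$ is the convex hull of its finitely many vertices plus the cone of its finitely many extreme rays (Schrijver 1986, Chapter 8). Let $V$ consist of these vertices. Let $R$ consist of these rays, together with a basis of $L$ and its negatives. For each such vertex $v$ and ray $r$, the set $v+L$ is a face of $Y$ and $\mathbb R_+r+L$ is a face of the recession cone of $Y$. Their images are $\{\pi(v)\}$ and $\mathbb R_+\pi(r)$, so Theorem 2 applies as before. □

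*Remark 3.* Theorem 7 of Knueven et al. does not mention that a ray may project to zero, but this case must be allowed. For $k=1$, $P^1=\mathbb R_+$, and $\Gamma=\{1\}$, the polyhedron $Y$ has an extreme ray while $\Gamma$ has none. The case cannot arise when all the $P^i$ are bounded, so their application to unit commitment is unaffected.
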